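\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\<{\langle}
\def\>{\rangle}
\def\ff{\varphi}
\def\la{\lambda}
\def\ep{\epsilon}
\def\W{{\mathcal W}}
\def\R{{\mathbb R}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Greedy algorithms in nonlinear tensor product approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The simplest way to approximate $f(x_1,\dots,x_d)$ by sums of products $u^1(x_1)\cdots u^d(x_d)$ is to subtract the best product and repeat. For $d=2$ this gives the Schmidt expansion, which is optimal in $L_2$. We find how much is lost for $d\ge3$. We construct sums of $N$ products on which the Pure Greedy Algorithm, the Orthogonal Greedy Algorithm and the Greedy Algorithm with Free Relaxation all need $N^{d-1-\ep}$ iterations to reach polynomial accuracy. The exponent $d-1$ is sharp. We also prove that on the classes with bounded mixed derivative of order $r$ the error of the Pure Greedy Algorithm decays with the exponent $(2+o(1))r/(d-1)$, $r\to\infty$, while best approximations decay with the exponent $rd/(d-1)$. The construction uses Strassen's fast matrix multiplication.
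\end{abstract}

\section{Introduction}

This paper deals with greedy algorithms for multilinear approximation. We work in the real space $L_2({\mathbb T}^d)$ with the normalized measure, write $\|\cdot\|$ for its norm, and use the dictionary
$$
\Pi^d:=\{u^1(x_1)\cdots u^d(x_d):\ \|u^i\|=1,\ i=1,\dots,d\}.
$$
Denote by $\Theta_M(f)$ the distance from $f$ to the set of linear combinations of $M$ elements of $\Pi^d$, and by $\Theta_M(F)$ its supremum over a class $F$. Set
$$
\|f\|_\Pi:=\max_{g\in\Pi^d}\<f,g\>.
$$
The maximum is attained, and we call any maximizer a {\it best product} for $f$. The following scheme covers the standard greedy algorithms with respect to $\Pi^d$.

{\bf Greedy run.} Put $f_0:=f$ and $\Phi_0:=\{0\}$. For $m\ge1$ do the following.

(1) Take a best product $\ff_m$ for $f_{m-1}$ and put $\Phi_m:=\operatorname{span}\{\ff_1,\dots,\ff_m\}$.

(2) Take a subspace $\Psi_m\subset\Phi_m$ containing $\ff_m$ and put $f_m:=f_{m-1}-P_{\Psi_m}f_{m-1}$, where $P_\Psi$ is the orthogonal projector onto $\Psi$.

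The choice $\Psi_m=\operatorname{span}\{\ff_m\}$ gives the Pure Greedy Algorithm (PGA), also known as rank-one deflation. The choice $\Psi_m=\Phi_m$ gives the Orthogonal Greedy Algorithm (OGA), which is the Chebyshev Greedy Algorithm in $L_2$. The choice $\Psi_m=\operatorname{span}\{f-f_{m-1},\ff_m\}$ gives the Greedy Algorithm with Free Relaxation (see \cite{Tbook}).

We test these algorithms on sums of few products and on the classes
$$
W^r_q:=\{F_r\ast\phi:\ \|\phi\|_q\le1\},\qquad F_r(x):=\prod_{i=1}^d\Big(1+2\sum_{k=1}^\infty k^{-r}\cos(kx_i-\pi r/2)\Big),
$$
of functions with bounded mixed derivative. It is known that
\begin{equation}\label{1.1}
\Theta_M(W^r_q)\asymp M^{-\frac{rd}{d-1}},\qquad r>0,\quad 2\le q\le\infty.
\end{equation}
The upper bound is due to Temlyakov \cite{T} and the lower bound to Malykhin \cite{M}. Bazarkhanov and Temlyakov \cite{BT} raised the problem of building near best multilinear approximants constructively. In $L_2$ they reached the order (\ref{1.1}), up to a logarithm and for big enough $r$, by cutting $f$ into dyadic blocks and running the Chebyshev or the free relaxation algorithm on the high frequency blocks separately. We study what greedy algorithms do when they are applied to $f$ itself.

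For $d=2$ the answer is given by Schmidt's theorem \cite{S}: $\|f_M\|=\Theta_M(f)$. For $d\ge3$ this equality fails, and subtracting a best product can even increase the rank \cite{SC}. The general theory gives the rates $M^{-1/6}$ for the PGA and $M^{-1/2}$ for the OGA on the convex hull of a dictionary (see \cite{DT}, and \cite{LLM} for tensor products). These rates do not improve with smoothness. The lower bounds of that theory \cite{LT,KS} use specially designed dictionaries and say nothing about $\Pi^d$.

If $f$ is a sum of $N$ products, then a standard argument (see Section 6) gives for every run
\begin{equation}\label{1.2}
\|f_M\|^2\le \exp(-M/N^{d-1})\|f\|^2.
\end{equation}
This bound uses only that $f$ lies in a tensor product of $N$-dimensional spaces. A typical element of such a space needs about $N^{d-1}$ products rather than $N$, so one could expect (\ref{1.2}) to be crude. Our main result is that it is sharp.

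\begin{Theorem}\label{T1.1} Let $d\ge3$ and $\ep>0$. There is $C=C(d,\ep)$ such that for every large $N$ there exists a nonzero sum $f$ of $N$ products with the property: every run satisfies
$$
\|f_M\|\ge N^{-C}\|f\|,\qquad M\le N^{d-1-\ep}.
$$
\end{Theorem}

The same construction gives a lower bound for smoothness classes.

\begin{Theorem}\label{T1.2} Let $d\ge3$ and $\ep>0$. There is $C=C(d,\ep)$ such that for all $r>0$ and $M\ge1$ there exists $f\in W^r_\infty$ with the property: every run satisfies
$$
\|f_M\|\ge c(r,d,\ep)M^{-\frac{(2+\ep)r}{d-1}-C},\qquad c(r,d,\ep)>0.
$$
\end{Theorem}

A best product is an admissible choice for any weakness parameter, so these theorems also bound the worst case of the weak algorithms used in \cite{BT}. To show that the exponents are right, we complement them by elementary upper bounds.

\begin{Theorem}\label{T1.3} For the PGA, any $f\in L_2({\mathbb T}^d)$ and any $M,N\ge1$ we have
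\begin{equation}\label{1.3}
\|f_M\|^2\le d\,\Theta_N(f)^2+\exp(-M/N^{d-1})\|f\|^2.
\end{equation}
If $f\in W^r_2$, $r>0$, then $\|f_M\|\ll M^{-\frac{2r}{d-1}}(\ln M)^{r(d-2)}$ for $M\ge2$.
\end{Theorem}

\begin{Corollary}\label{C1.1} Let $d\ge3$ and $2\le q\le\infty$. Denote by $\gamma(r)$ the supremum of those $\gamma$ for which the PGA satisfies $\|f_M\|\ll M^{-\gamma}$ uniformly on $W^r_q$. Then
$$
\lim_{r\to\infty}\frac{\gamma(r)}{r}=\frac{2}{d-1}.
$$
\end{Corollary}

These results show three things: (I) the exponent $d-1$ in the Lebesgue-type inequality (\ref{1.3}) cannot be lowered; (II) for $d\ge3$ and big enough $r$ none of the three algorithms attains the order (\ref{1.1}), so the dyadic splitting in \cite{BT} cannot simply be dropped; (III) for $d\ge4$ and big enough $r$ they are slower, by a power of $M$, than linear approximation from a hyperbolic cross, which has the exponent $r$.

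We do not find $\gamma(r)$ for a fixed $r$, and we prove the upper bound on $W^r_2$ only for the PGA. Some constant $C$ in Theorem \ref{T1.2} is necessary, since for $r>1/2$ the general rates quoted above hold on $W^r_2$ for all $d$.

The closest earlier work concerns the ratio $\|f\|_\Pi/\|f\|$ (see \cite{LNSU,EU}), which controls the first iterations. For instance, the tensor of multiplication of $2^h\times2^h$ matrices has $\|f\|^2=8^h$ and $\|f\|_\Pi=1$, and by Strassen's theorem \cite{St} it is a sum of $7^h$ products. Even optimal matrix multiplication would give only $N^{3/2}$ iterations in this way. We make the algorithm itself amplify the gap between $7$ and $8$.

Our function consists of pieces of very different sizes. In Section 2 we show that, while the algorithm removes the largest piece, it applies a known projector to the smaller ones. In Sections 3 and 4 we turn these projectors into a set of operations on tensors. In Section 5 we use these operations to apply Strassen's theorem many times without accumulating dimension. Theorem \ref{T1.3} is proved in Section 6.

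\section{Ladders}

In Sections 2--5 we assume $d\ge3$. Identify $L_2({\mathbb T})$ with $\ell_2$, and $L_2({\mathbb T}^d)$ with $\ell_2\otimes\dots\otimes\ell_2$. Runs are preserved by positive scalings and by unitary maps in each factor. A {\it box} is a space $\W=W_1\otimes\dots\otimes W_d$ with nonzero finite-dimensional $W_i\subset\ell_2$. A {\it tensor} is an element of a box. For $g=g^1\otimes\dots\otimes g^d$ we write $g[i,u]$ for the product in which $g^i$ is replaced by $u$. In this section constants depend only on $d$.

Consider a sum
$$
S=\sum_{s=1}^R\la_sg_s,\qquad g_s=g_s^1\otimes\dots\otimes g_s^d,\quad \|g_s^i\|=1,\quad 1\le\la_s\le2,
$$
and denote $S_j:=\sum_{s\ge j}\la_sg_s$. The empty sum is allowed. We call $S$ an {\it $H$-ladder}, $H\ge1$, if $R\le H$ and the following holds for all $j\le R$.

(L1) For $s\ne j$ we have $g_s^i\perp g_j^i$ for at least two indices $i$.

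(L2) If $g$ is obtained from $g_j$ by replacing two factors $g^i_j$, $g^l_j$ by unit vectors $u\perp g^i_j$, $u'\perp g^l_j$, then $|\<S_j,g\>|\le 1/(2d)$.

(L3) $\<S_j,g\>\le\la_j-H^{-1}\|g-g_j\|^2$ for all $g\in\Pi^d$.

Condition (L1) is the two-orthogonality studied in \cite{VNVM,RHST}. It makes $g_j$ a critical point for $S_j$. The other two conditions make it a stable global maximum. In particular, $\|S_j\|_\Pi=\la_j$.

Let $P^i_s$ be the orthogonal projector onto $\{g_s[i,u]:u\in\ell_2\}$. For a fixed $i$ these subspaces are mutually orthogonal by (L1). Hence
$$
P^i_S:=\sum_{s=1}^RP^i_s
$$
is an orthogonal projector. It acts only in the factors other than the $i$th one, and it does not depend on the vectors $g^i_s$.

\begin{Lemma}\label{L2.1} Let $S$ be an $H$-ladder and $j\le R$. There is a linear operator $\Lambda_j$, $\|\Lambda_j\|\le1$, with the following properties.

(a) If $\|X\|\le c/H$, where $c=c(d)>0$, and $\ff$ is a best product for $F=S_j+X$, then
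$$
\|\ff-g_j\|\ll\|X\|,\qquad |\<\ff,g_s\>|\ll\|X\|^2\quad(s\ne j),
$$
$$
\|F-\<F,\ff\>\ff-S_{j+1}-\Lambda_jX\|\ll\|X\|^2.
$$

(b) If $Z$ lies in a box whose $i$th factor is orthogonal to all $g^i_s$, then $\Lambda_jZ=Z-P^i_jZ$.
\end{Lemma}
\begin{proof} Write $g:=g_j$, $\la:=\la_j$, $\xi:=\|X\|$. Let $V$ be the space of all $v=\sum_ig[i,v_i]$ with $v_i\perp g^i$. Then $\|v\|^2=\sum_i\|v_i\|^2$. Put
\begin{equation}\label{2.1}
\psi(v):=\bigotimes_{i=1}^d(g^i+v_i),\qquad \alpha(v):=\prod_{i=1}^d(1+\|v_i\|^2)^{-1/2}.
\end{equation}
By (L1) the polynomial $\<S_j,\psi(v)\>$ has no linear terms. Thus it equals $\la+\frac12\<Av,v\>$ plus terms of degree at least three, where $A$ is a symmetric operator on $V$. These terms are multilinear forms of norm at most $2$. By (L2) we have $\|A\|\le1/2$. Define
$$
\Lambda_jX:=X-\<X,g\>g-\la(\la-A)^{-1}P_VX.
$$
This operator vanishes on $g$, equals $-A(\la-A)^{-1}$ on $V$, and is the identity on the orthogonal complement of $g$ and $V$. Therefore $\|\Lambda_j\|\le1$.

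The inequality $\<F,\ff\>\ge\<F,g\>$ and (L3) give $\|\ff-g\|\le H\xi\le c$. Hence $\ff=\alpha(v)\psi(v)$ with $\|v\|\ll c$. The gradient of $\alpha(v)\<F,\psi(v)\>$ vanishes at this point, which means that
$$
(\la-A)v=P_VX+O(\|v\|^2+\xi\|v\|).
$$
For small $c$ this gives first $\|v\|\le4\xi$ and then $v=(\la-A)^{-1}P_VX+O(\xi^2)$. We obtain
$$
\ff=g+v+O(\xi^2),\qquad \<F,\ff\>=\la+\<X,g\>+O(\xi^2).
$$
Since $g+v\perp g_s$ for $s\ne j$, this proves (a).

In (b) we have $\<Z,g\>=0$ and $P_VZ=P^i_jZ=g[i,z]$, where $z$ is orthogonal to all $g_s^i$. Thus $AP_VZ=0$, and (b) follows.
\end{proof}

We say that at time $m$ a run is {\it $\delta$-close to $Y$ on the box $\W$} if
$$
\|f_m-Y\|\le\delta\qquad\text{and}\qquad \|P_{\Phi_m}w\|\le\delta\|w\|\quad\text{for all }w\in\W.
$$
The second condition is needed for algorithms that reuse earlier products.

\begin{Lemma}\label{L2.2} Let $H\ge H_0(d)$, let $S$ be an $H$-ladder with $R$ terms, and let $Z\in\W$, $\|Z\|\le H$. Assume that for some $i$ all $g_s^i$ are orthogonal to $W_i$. Let $\W'$ be a box containing $\W$ and all $g_s$. If at time $m$ a run is $H^{-11}$-close to $Z+H^7S$ on $\W'$, then at time $m+R$ it is $H^{-1}$-close to $Z-P^i_SZ$ on $\W$.
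\end{Lemma}
\begin{proof} Denote
$$
Z_j:=Z-\sum_{s\le j}P^i_sZ,\qquad Y_j:=Z_j+H^7S_{j+1},\qquad \Delta_j:=\|f_{m+j}-Y_j\|.
$$
Then $\|Z_j\|\le H$, $Y_j\in\W'$, and Lemma \ref{L2.1}(b) gives $\Lambda_jZ_{j-1}=Z_j$. We prove by induction that $\Delta_j\le(j+1)H^{-3}$. This is true for $j=0$. Suppose it is true for all indices less than $j$. For $s\le j$ apply Lemma \ref{L2.1} to $H^{-7}f_{m+s-1}=S_s+X$, where $\|X\|\le2H^{-6}$. We get
\begin{equation}\label{2.2}
\|\ff_{m+s}-g_s\|\ll H^{-6},\qquad |\<\ff_{m+s},g_{s'}\>|\ll H^{-12}\quad(s'\ne s).
\end{equation}
For $\tilde f:=f_{m+j-1}-\<f_{m+j-1},\ff_{m+j}\>\ff_{m+j}$ the same lemma and the bound $\|\Lambda_j\|\le1$ give $\|\tilde f-Y_j\|\le\Delta_{j-1}+O(H^{-5})$. Since $f_{m+j}=\tilde f-P_{\Psi_{m+j}}\tilde f$, we have
\begin{equation}\label{2.3}
\Delta_j\le\Delta_{j-1}+O(H^{-5})+\|P_{\Phi_{m+j}}Y_j\|.
\end{equation}

The $g_s$ are orthonormal and lie in $\W'$. Hence our assumption at time $m$ and (\ref{2.2}) imply, for $y\in\Phi_m$ and any numbers $\beta_s$,
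$$
\Big\|y+\sum_{s\le j}\beta_s\ff_{m+s}\Big\|\ge\frac12\Big(\|y\|^2+\sum_{s\le j}\beta_s^2\Big)^{1/2}.
$$
Consequently, for $w\in\W'$,
\begin{equation}\label{2.4}
\|P_{\Phi_{m+j}}w\|\le2H^{-11}\|w\|+2H^{1/2}\max_{s\le j}|\<w,\ff_{m+s}\>|.
\end{equation}
We have $\|Y_j\|\le3H^{15/2}$. Also $Z_j\perp g_s$, so (\ref{2.2}) gives $|\<Y_j,\ff_{m+s}\>|\ll H^{-4}$ for $s\le j$. Thus the last term in (\ref{2.3}) is $O(H^{-7/2})$, which completes the induction. In particular, $\Delta_R\le H^{-1}$.

Finally, any $w\in\W$ is orthogonal to all $g_s$. By (\ref{2.2}) and (\ref{2.4}) we get $\|P_{\Phi_{m+R}}w\|\le H^{-1}\|w\|$.
\end{proof}

\section{Operations performed by a greedy run}

A {\it copy} of a ladder is its image under isometries applied in each factor. A copy of an $H$-ladder is an $H$-ladder. The next lemma makes a run produce the projection of one ladder by the projector of another, while an arbitrary tensor $Y$ is left intact.

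\begin{Lemma}\label{L3.1} There is a constant $C$ with the following property. Let $H\ge H_1(d)$, let $S$, $S'$ be $H$-ladders, let $Y$ be a tensor with $\|Y\|\le H$, and let $|\kappa|\le H$, $1\le i\le d$. For any box $\W$ there exist a box $\W'$ and a linear combination $X$ of five copies of $S$ or $S'$, with coefficients bounded by $H^C$, such that a run which is $H^{-C}$-close to $Y+X$ on $\W'$ at some time is later $H^{-1}$-close to $Y+\kappa P^i_SS'$ on $\W$.
\end{Lemma}
\begin{proof} We may assume that $i=1$ and that $\W$ contains $Y$ and all terms of $S$ and $S'$. Denote $U:=\kappa S'$ and $P:=P^1_S$.

Embed $W_2\otimes\R^3$ isometrically in $\ell_2$ so that $W_2\otimes e_0$ is identified with $W_2$. Here $e_0,e_1,e_2$ is the standard basis. For $Z\in\W$ and $u\in\R^3$ let $Z^u$ be obtained by tensoring the second factor of $Z$ with $u$. Thus $Z^{e_0}=Z$. For a unit vector $u$ and $l\ne2$ we have
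\begin{equation}\label{3.1}
P^l_{S^u}Z^{u'}=\<u,u'\>(P^l_SZ)^u,
\end{equation}
and similarly for $S'$. For $l=1,3$ let $J_l$, $J_l'$ be isometries of $W_l$, acting in the $l$th factor, such that $W_l$, $J_lW_l$, $J'_lW_l$ are mutually orthogonal. Set $\theta:=H^{-3}$ and
$$
v:=\theta^2e_1+\sqrt{1-\theta^4}\,e_2,\quad w:=\sqrt{1-\theta^2}\,e_1-\theta e_0,\quad z:=\theta e_1+\sqrt{1-\theta^2}\,e_0.
$$
We use the four ladders
$$
\Sigma_1:=J_1S^{e_1},\quad \Sigma_2:=J_3(S')^v,\quad \Sigma_3:=J_1'J_3'S^z,\quad \Sigma_4:=J_1'S^w
$$
and the projectors $Q_j:=I-P^{i_j}_{\Sigma_j}$, where $(i_1,i_2,i_3,i_4):=(1,3,3,1)$.

Put $X_0:=Y-\theta^{-3}U^v$. By (\ref{3.1}) and the equality $P^3_{S'}U=U$ we have
$$
X_1:=Q_1X_0=Y-\theta^{-3}U^v+\theta^{-1}(PU)^{e_1},
$$
$$
X_2:=Q_2X_1=Y+\theta^{-1}(PU)^{e_1}-\theta(P^3_{S'}PU)^v.
$$
Next, $Q_4Y=Y+\theta(PY)^w$ and $Q_4(PU)^{e_1}=\theta(PU)^z$. Since $\|U\|\le2H^{3/2}$, we obtain
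\begin{equation}\label{3.2}
\|Q_4X_2-Y-PU\|\le\theta\|Y\|+3\theta\|U\|\le(2H)^{-1}.
\end{equation}

It remains to make the run apply these projectors. The ladder $\Sigma_4$ would be damaged by $Q_1$, so we store it in another position and recover it by $Q_3$. Define
$$
H_4:=H^{11},\qquad H_{j-1}:=H_j^{11},\qquad t_j:=H_j^7,\qquad D:=-\theta^{-1}t_4J_1'S,
$$
$$
Z_1:=X_0+D+t_3\Sigma_3+t_2\Sigma_2,\quad Z_2:=X_1+D+t_3\Sigma_3,\quad Z_3:=X_2+D,\quad Z_4:=X_2.
$$
Then $\|Z_j\|\le H_j$, and we claim that
\begin{equation}\label{3.3}
Q_jZ_j=Z_{j+1}+t_{j+1}\Sigma_{j+1},\qquad j=1,2,3.
\end{equation}
Indeed, $Q_1$ fixes $D$ by orthogonality in the second factor, and it fixes $\Sigma_2$, $\Sigma_3$ by orthogonality in the third one. By orthogonality in the first factor, $Q_2$ fixes $D$ and $\Sigma_3$, and $Q_3$ fixes $X_2$. Finally, $e_0-\<e_0,z\>z=-\theta w$ gives $Q_3D=t_4\Sigma_4$.

Let $\W_4$ be $\W$ with $W_2$ replaced by $W_2\otimes\R^3$. Obtain $\W_3,\W_2,\W_1,\W_0$ from it by adding successively $J_1'W_1$, $J_3'W_3$, $J_3W_3$, $J_1W_1$ to the corresponding factors. Then $Z_j\in\W_j$. The terms of $\Sigma_j$ lie in $\W_{j-1}$, and their $i_j$th factors are orthogonal to the $i_j$th factor of $\W_j$.

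Take $\W':=\W_0$ and $X:=Z_1+t_1\Sigma_1-Y$. Apply Lemma \ref{L2.2} four times, with the parameters $H_1,\dots,H_4$, and use (\ref{3.3}). We find that a run which is $H_1^{-11}$-close to $Y+X$ on $\W'$ is later $H_4^{-1}$-close to $Q_4X_2$ on $\W_4$. Together with (\ref{3.2}) this proves the lemma.
\end{proof}

From now on we fix an integer $k\ge1$ and put $b:=110d^2$. The parameter $n=2^\ell$ runs over large powers of two. Constants may depend on $d$, $k$ and the sequences under consideration, but not on $n$ or $H$.

A tensor is called {\it simple} if it lies in a box with two factors of dimension at most $n^{k+b}$ and all other factors of dimension at most $n^b$. A {\it family} is a sequence of tensors $T=T(n)$ with $\|T\|\le n^C$. A {\it ladder family} consists of $n^C$-ladders. We write $T'\preceq T$, and call $T'$ a {\it restriction} of $T$, if
$$
T'=(A_1\otimes\dots\otimes A_d)T,\qquad \|A_i\|\le n^C.
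$$
A family is called {\it available} if it is obtained from families of simple tensors by finitely many applications of the following rules.

(A1) From $T$ and $T'$ pass to $T+T'$.

(A2) From $T$ pass to any $T'\preceq T$.

(A3) From ladder families $S$ and $S'$ pass to $P^i_SU$, where $U\preceq S'$.

We stress that the number of applications does not depend on $n$.

\begin{Proposition}\label{P3.1} Let $T^1,\dots,T^p$ be available families. There is $C$ such that for all large $n$, any $H\ge n$, any box $\W$ and any
$$
Y=\sum_{j=1}^p(A^j_1\otimes\dots\otimes A^j_d)T^j,\qquad \|A^j_i\|\le H,
$$
there exists a sum $f$ of at most $C$ simple tensors, $\|f\|\le H^C$, with the property: every run started from $f$ is at some time $H^{-1}$-close to $Y$ on $\W$.
\end{Proposition}
\begin{proof} Call a list of families good if the conclusion holds for it. A list of simple families is good: take $f=Y$ and time $0$. Suppose that $T^p$ is obtained by one of the rules, and replace it by $5\cdot4^d$ repetitions of each family from which it is obtained. Finitely many such replacements turn any list of available families into a list of simple ones. So it suffices to check that the old list is good if the new one is. For (A1) and (A2) this is clear, after replacing $H$ by a fixed power of $H$.

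Let $T^p=P^i_SU$, $U\preceq S'$, and assume $i=1$. A contraction $A$ from a finite-dimensional space to $\ell_2$ is the average of the two isometries $A\pm J(I-A^*A)^{1/2}$, where $J$ is an isometry with range orthogonal to that of $A$. Apply this to $A^p_l/H$, $l\ge2$, restricted to the factors of a box containing $U$ and the terms of $S$. For isometries $J_2,\dots,J_d$ of these factors we have
$$
(A^p_1\otimes J_2\otimes\dots\otimes J_d)P^1_SU=P^1_{\tilde S}(A^p_1\otimes J_2\otimes\dots\otimes J_d)U,
$$
where $\tilde S$ is a copy of $S$. The tensor to which $P^1_{\tilde S}$ is applied is an image of $S'$, and we split it in the same way into $2^d$ multiples of copies of $S'$. Thus the $p$th summand of $Y$ is a sum of at most $4^d$ terms $\kappa P^1_{\tilde S}\tilde S'$, with copies $\tilde S$, $\tilde S'$ and $|\kappa|\le H^C$.

Apply Lemma \ref{L3.1} to these terms one after another. Each time we take the rest of the current sum as $Y$ and a suitable fixed power of $H$ as the parameter. We conclude that it is enough to bring the run $H^{-C}$-close, on a certain box, to a tensor in which the $p$th summand is replaced by a combination of at most $5\cdot4^d$ copies of $S$ and $S'$ with coefficients bounded by $H^C$. This is possible because the new list is good.
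\end{proof}

\section{Ladders from Latin arrays}

We regard an array on a product of finite sets $X_1\times\dots\times X_d$ as a tensor by embedding each $\R^{X_i}$ isometrically in $\ell_2$. By (A2), availability does not depend on the embedding. The Kronecker product $T\boxtimes T'$ is the $d$-dimensional array with the entry $T(x)T'(y)$ at $((x_1,y_1),\dots,(x_d,y_d))$. Denote
$$
I_K:=\sum_{\nu=1}^Ke_\nu\otimes\dots\otimes e_\nu .
$$
We use two elementary facts. First, a sum of at most $K\le n^C$ restrictions of $T$, with a common bound $n^C$ for the operators, is a restriction of $T\boxtimes I_K$. Second,
\begin{equation}\label{4.1}
\|T\boxtimes\Gamma\|_\Pi\le\|T\|_\Pi\|\Gamma\|_\Pi\qquad\text{if all entries of $\Gamma$ are nonnegative}.
\end{equation}
This follows from $\<T\boxtimes\Gamma,\bigotimes_i u_i\>\le\|T\|_\Pi\sum_y\Gamma(y)\prod_i\|u_i(\cdot,y_i)\|$.

The following lemma is proved by a standard net argument. Its use in Section 5 is modelled on the random lifts of graphs of Bilu and Linial \cite{BL}.

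\begin{Lemma}\label{L4.1} Let $A_\nu$ be finitely many $p$-linear forms on $\R^N$, $N\ge2$. Let $D_\nu^1,\dots,D_\nu^p$ be diagonal matrices, all of whose diagonal entries are independent symmetric signs. Assume that for all $i$, all unit vectors $u_l$, $l\ne i$, and all values of the signs
$$
\sum_\nu\|A_\nu(D^1_\nu u_1,\dots,D^{i-1}_\nu u_{i-1},\,\cdot\,,D^{i+1}_\nu u_{i+1},\dots,D^p_\nu u_p)\|^2\le B^2.
$$
Then for any $a\ge1$, with probability at least $1-N^{-a}$, the form $\sum_\nu A_\nu(D^1_\nu\,\cdot\,,\dots,D^p_\nu\,\cdot\,)$ has norm at most $C(p,a)B(\ln N)^{(p+1)/2}$.
\end{Lemma}
\begin{proof} Call a unit vector flat if its nonzero entries have equal moduli. Let $u_1^*\ge u_2^*\ge\dots$ be the ordered moduli of the entries of a unit vector $u$. Then $u$ is a combination of flat vectors with the coefficients $(u_j^*-u^*_{j+1})\sqrt j$. Their sum is at most $\sum_ju_j^*/\sqrt j\le(1+\ln N)^{1/2}$. So it suffices to obtain the bound $CB\sqrt{\ln N}$ on $p$-tuples of flat vectors.

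There are at most $(2N)^{pq}$ such tuples whose largest support has $q$ elements. Fix one, and let $u_i$ have the largest support. Given all $D^l_\nu$ with $l\ne i$, the value of the form is a Rademacher sum with variance at most $B^2/q$. By Hoeffding's inequality its modulus exceeds $tB$ with probability at most $2e^{-qt^2/2}$. It remains to take $t=C(p,a)\sqrt{\ln N}$ and to sum over the tuples and over $q$.
\end{proof}

A family of arrays
$$
T=\sum_{x\in\Omega}\sigma(x)e_{x_1}\otimes\dots\otimes e_{x_d},\qquad \sigma(x)=\pm1,\quad |X_i|\le n^C,
$$
is called {\it Latin} if any two points of $\Omega$ differ in at least two coordinates. It is called {\it balanced} if, in addition, $\|T\|_\Pi\le(\ln n)^C$.

Let $U$ be an array with the same index sets as $T$, except possibly the $i$th one. Denote by ${\mathcal M}^i_TU$ the array that keeps the entry $U(x)$ if $x$ agrees with some point of $\Omega$ outside the $i$th coordinate, and is zero elsewhere. Set $L:=n^{5d}$. The next lemma is the main point of this section.

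\begin{Lemma}\label{L4.2} For a balanced Latin family $T$ and $1\le i\le d$ there is a ladder family $S$ with $|\Omega|$ terms such that
$$
T\preceq S\preceq T\boxtimes I_L,\qquad {\mathcal M}^i_TU=n^{d-1}J^*P^i_SJU\quad\text{for all }U,
$$
where $J$ is a tensor product of isometries.
\end{Lemma}
\begin{proof} Assume $i=1$ and $X_l\subset\{0,\dots,N-1\}$, where $N$ is a power of two, $n\le N\le n^C$. A point $x\in\Omega$ is determined by $x_2,\dots,x_d$. Take independent symmetric signs $\zeta_{\nu,l}(y)$, $\zeta'_{\nu,l}(y)$ and define the unit vectors
$$
\phi(x):=n^{-1/2}\Big(\prod_{l=2}^d\zeta_{\nu,l}(x_l)\Big)_{\nu=1}^{n},\qquad
\phi'(x):=n^{-2d}\Big(\prod_{l=2}^d\zeta'_{\nu,l}(x_l)\Big)_{\nu=1}^{n^{4d}}.
$$
Put $S:=\sum_{x\in\Omega}\la_xg_x$, where
$$
g^1_x:=\sigma(x)e_{x_1}\otimes\phi'(x),\quad g^l_x:=e_{x_l}\otimes\phi(x)\ \ (l\ge2),\quad \la_x:=\prod_{l=2}^d\exp(n^{-1}N^{1-l}x_l).
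$$
The weights lie in $[1,e^{1/n}]$ and are separated by at least $n^{-1}N^{1-d}$. Order the terms by decreasing weights, and let $\Omega_j$ be the set of points that occur in $S_j$. The order is lexicographic, so $\Omega_j$ is the intersection of $\Omega$ with a disjoint union of at most $d$ product sets in the variables $x_2,\dots,x_d$.

{\bf Restrictions.} Expand $\phi'$ and $\phi$ in coordinates. This writes $S$ as a sum of $n^{5d-1}$ restrictions of $T$, indexed by $(\nu_1,\dots,\nu_d)$. The corresponding operators map $e_y$ to a multiple of $e_y\otimes e_{\nu_l}$, with a factor of modulus between $n^{-2d}$ and $2$. Hence $S\preceq T\boxtimes I_L$. Keeping only $\nu_1=\dots=\nu_d=1$ and dividing by these factors gives $T\preceq S$. Let $J$ be the identity in the first factor and $e_y\mapsto e_y\otimes e_1$ in the others. The formula for ${\mathcal M}^1_T$ holds because the first coordinate of $\phi(x)$ is $\pm n^{-1/2}$.

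{\bf Choice of signs.} By Hoeffding's inequality, with probability tending to one,
\begin{equation}\label{4.2}
|\<\phi(x),\phi(x')\>|\le\mu,\quad |\<\phi'(x),\phi'(x')\>|\le\mu\quad\text{for all } x\ne x',\qquad \mu:=n^{-1/3}.
\end{equation}
We claim that, also with probability tending to one,
\begin{equation}\label{4.3}
\Big|\sum_{x\ne x'}\<g^1_x,g^1_{x'}\>\prod_{l=2}^da_l(x_l)a'_l(x'_l)\Big|\le n^{-2d}(\ln n)^C\prod_{l=2}^d\|a_l\|\|a'_l\|
\end{equation}
for all $a_l,a_l'\in\R^N$. We have $\<g^1_x,g^1_{x'}\>=G(x,x')\<\phi'(x),\phi'(x')\>$, where
$$
G(x,x'):=\sum_yT(y,x_2,\dots,x_d)T(y,x_2',\dots,x_d')
$$
defines a $(2d-2)$-linear form of norm at most $\|T\|_\Pi^2$.

Split $\{0,\dots,N-1\}^2$ into $1+\log_2N$ layers: the diagonal and, for each binary digit, the set of pairs that first differ in that digit. Each layer is a union of rectangles $E\times E'$, no two of which share a row or a column. On the diagonal the rectangles are points. In the other layers $E\cap E'=\emptyset$.

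For each $l=2,\dots,d$ choose a layer, not all of them diagonal, and restrict $(x_l,x_l')$ to one of its rectangles. In the diagonal variables the signs $\zeta'$ cancel. In the other variables the signs attached to $x_l$ and to $x_l'$ are independent. Therefore Lemma \ref{L4.1} applies with $B=n^{-2d}\|T\|_\Pi^2$. There are at most $(3N)^d$ choices of rectangles, so with $a=2d$ its conclusion holds for all of them with probability tending to one. Within each layer
$$
\sum_{E\times E'}\|a_l1_E\|\|a'_l1_{E'}\|\le\|a_l\|\|a_l'\|.
$$
Summing over the rectangles and then over the layers we get (\ref{4.3}). Fix signs that satisfy (\ref{4.2}) and (\ref{4.3}).

{\bf Conditions (L1) and (L2).} The first one is the Latin property. Let $g$ be obtained from $g_x$ by changing the factors $l$ and $l'$ as in (L2). A term $g_{x'}$ contributes to $\<S_j,g\>$ only if $x'\ne x$ and $x'$ agrees with $x$ outside $l,l'$. For such $x'$ the vectors $g^l_{x'}$ are orthonormal, and so are the vectors $g^{l'}_{x'}$. Since $d\ge3$, there is at least one more factor, and it contributes at most $\mu$. By the Cauchy and Bessel inequalities,
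\begin{equation}\label{4.4}
|\<S_j,g\>|\le2\mu\qquad\text{for all $j$ and all $x\in\Omega$}.
\end{equation}

{\bf Condition (L3).} Let $g=u_1\otimes\dots\otimes u_d$ with unit factors, and denote $t(x):=\prod_{l\ge2}\<u_l,g^l_x\>$. For $l\ge2$ let $u_l(y)\in\R^n$ be the component of $u_l$ in $e_y\otimes\R^n$, and put $p_l(y):=\|u_l(y)\|^2$. Then $\sum_yp_l(y)\le1$ and
\begin{equation}\label{4.5}
t(x)^2\le\prod_{l=2}^dp_l(x_l).
\end{equation}
On $\Omega$ the function $1_{\Omega_j}(x)\la_xt(x)$ is a sum of at most $dn^{d-1}$ products $\prod_{l\ge2}a_l(x_l)$ with $\prod_l\|a_l\|\le2$. Hence (\ref{4.3}) gives, uniformly in $j$ and $g$,
\begin{equation}\label{4.6}
\<S_j,g\>^2\le\Big\|\sum_{x\in\Omega_j}\la_xt(x)g^1_x\Big\|^2\le\sum_{x\in\Omega_j}t(x)^2+o(1)\le1+o(1).
\end{equation}

Next we show that
\begin{equation}\label{4.7}
\sum_{x\in\Omega}t(x)^2\le\max_yp_l(y)+\mu,\qquad l=2,\dots,d.
\end{equation}
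Choose $l'\notin\{1,l\}$ and put $q(x):=\prod_{s\ne1,l'}p_s(x_s)$. Consider the points of $\Omega$ with a fixed value $x_{l'}=y$. On them $\sum q(x)\le1$ and $q(x)\le\max p_l$. By (\ref{4.2}) the Gram matrix of the vectors $q(x)^{1/2}\phi(x)$ has norm at most $\max p_l+\mu$. Thus these points contribute at most
$$
\sum q(x)\<u_{l'}(y),\phi(x)\>^2\le p_{l'}(y)(\max p_l+\mu).
$$
Summation over $y$ gives (\ref{4.7}).

Fix a small $\beta=\beta(d)>0$, let $n$ be large, and suppose that $\<S_j,g\>\ge1-\beta$. By (\ref{4.6}) and (\ref{4.7}) we have $\sum_{\Omega_j}t(x)^2\ge1-3\beta$, and each $p_l$ has an atom of mass at least $1-3\beta$. By (\ref{4.5}) the points that miss one of these atoms contribute at most $3(d-1)\beta$. So there is $x\in\Omega_j$ with $t(x)^2\ge1-3d\beta$.

Changing signs of the factors of $g$ in pairs, we get $\|u_l-g_x^l\|\le C(d)\beta^{1/2}$ for $l\ge2$. Replacing these $u_l$ by $g^l_x$ turns $\<S_j,g\>$ into $\la_x\<u_1,g^1_x\>$ and, by (\ref{4.6}), changes it by at most $C(d)\beta^{1/2}$. Therefore $\|u_1-g^1_x\|\le C(d)\beta^{1/4}$. In the coordinates (\ref{2.1}) around $g_x$ we now have $g=\alpha(v)\psi(v)$ with $\|v\|\le C(d)\beta^{1/4}$, and
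$$
1-\alpha(v)=\tfrac12\|g-g_x\|^2\asymp\|v\|^2.
$$
By (L1), (\ref{4.4}) and (\ref{4.6}), for small enough $\beta$,
$$
\<S_j,g\>\le\alpha(v)\la_x+C(d)(\mu\|v\|^2+\|v\|^3)\le\la_x-\tfrac14\|g-g_x\|^2.
$$
If $x$ is the $j$th point, this is (L3). In all other cases, including the case $\<S_j,g\><1-\beta$, we have $\<S_j,g\>\le\la_j-n^{-1}N^{1-d}$. Hence $S$ is an $H$-ladder with $H=4nN^{d-1}$.
\end{proof}

\begin{Corollary}\label{C4.1} Let $T$, $T'$ be balanced Latin families such that $T\boxtimes I_L$ and $T'\boxtimes I_L$ are available. If $U\preceq T'$, then ${\mathcal M}^i_TU$ is available.
\end{Corollary}
\begin{proof} The ladder families $S$, $S'$ given by Lemma \ref{L4.2} are available by (A2). We have $JU\preceq T'\preceq S'$. It remains to apply (A3) and (A2).
\end{proof}

\section{The lower bounds. Proof of Theorems \ref{T1.1} and \ref{T1.2}}

Recall that $n=2^\ell$ and $L=n^{5d}$. Define
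$$
h:=6(5d^2+d)\ell,\qquad K:=7^hL^d,\qquad N_0:=n^k8^hL^d.
$$
Since $(8/7)^6>2$ and $b=110d^2$, we have
\begin{equation}\label{5.1}
8^h\ge n^dK,\qquad N_0L^d\le n^{k+b}.
\end{equation}

\begin{Lemma}\label{L5.1} The family $I_{N_0}$ is available.
\end{Lemma}
\begin{proof} For $A\subset\{1,\dots,d\}$, $|A|\ge2$, let $E_A$ be the sum over $y=1,\dots,N_0$ of the products that have $e_y$ in the factors from $A$, the other factors being one-dimensional. It is Latin and $\|E_A\|_\Pi=1$. We show by induction that $E_{\{1,\dots,j\}}\boxtimes I_{L^{d-j}}$ is available for $j=2,\dots,d$. For $j=2$ it is simple by (\ref{5.1}). To pass from $j$ to $j+1$ take
$$
T:=E_{\{1,\dots,j\}}\boxtimes I_{L^{d-j-1}},\qquad T':=E_{\{1,j+1\}}\boxtimes I_{L^{d-j-1}}.
$$
Both families are balanced by (\ref{4.1}), and $T'\boxtimes I_L$ is simple. Obtain $U\preceq T'$ by putting the vector $(1,\dots,1)\in\R^{N_0}$ in the factors $2,\dots,j$ of $E_{\{1,j+1\}}$. Then ${\mathcal M}^{j+1}_TU=E_{\{1,\dots,j+1\}}\boxtimes I_{L^{d-j-1}}$, and Corollary \ref{C4.1} applies.
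\end{proof}

Thus in Corollary \ref{C4.1} we may take $T'=I_{N_0/L}$. Denote
$$
G:=({\mathbb Z}/2{\mathbb Z})^\ell,\qquad \Omega^j:=\{x\in(G^j)^d:\ x_1+\dots+x_d=0\}.
$$
Then $|\Omega^j|=n^{j(d-1)}$. A {\it triple of level $j$} consists of three balanced Latin families $T_1,T_2,T_3$ with support $\Omega^j$ whose signs satisfy $\sigma_1\sigma_2\sigma_3=1$. The point of this definition is that the signs of each member are encoded by the supports of the sum and the difference of the other two.

\begin{Lemma}\label{L5.2} Let $T_1,T_2,T_3$ be a triple of level $j\le k$. If all $T_a\boxtimes I_K$ are available, then so are all $T_a\boxtimes I_{8^h}$.
\end{Lemma}
\begin{proof} For $\rho\in\{1,\dots,2^h\}^3$ put
$$
y_1(\rho):=(\rho_1,\rho_2),\quad y_2(\rho):=(\rho_2,\rho_3),\quad y_3(\rho):=(\rho_3,\rho_1),\quad y_l(\rho):=1\ \ (l>3),
$$
and define
$$
\Gamma_i:=\sum_\rho e_\rho^{\otimes i}\otimes e_{y_{i+1}(\rho)}\otimes\dots\otimes e_{y_d(\rho)},\qquad i=0,\dots,d.
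$$
These arrays are Latin. Also $\|\Gamma_i\|_\Pi\le1$. Indeed, for $g\in\Pi^d$ the value $\<\Gamma_i,g\>$ is at most $\sum_\rho a_1(y_1(\rho))a_2(y_2(\rho))a_3(y_3(\rho))$ for some nonnegative matrices $a_l$ of Frobenius norm at most one, and this sum is the trace of $a_1a_2a_3$.

We have $\Gamma_d=I_{8^h}$. The array $\Gamma_0$ is the $h$th Kronecker power of the tensor of multiplication of $2\times2$ matrices. By Strassen's theorem \cite{St} the latter is a sum of seven products. Since $h\ll\ln n$, this gives $\Gamma_0\preceq I_{7^h}$.

We show by induction on $i=0,\dots,d$ that the three families $T_a\boxtimes\Gamma_i\boxtimes I_{L^{d-i}}$ are available. For $i=0$ they are restrictions of $T_a\boxtimes I_K$. Suppose the claim holds for $i-1$. Put
$$
T^\pm:=\tfrac12(T_1\pm T_2)\boxtimes\Gamma_{i-1}\boxtimes I_{L^{d-i}},\qquad U:=1_{\Omega^j}\boxtimes\Gamma_i\boxtimes I_{L^{d-i}}.
$$
The array $\frac12(T_1\pm T_2)$ has entries of modulus one on the set $\{\sigma_3=\pm1\}$ and vanishes elsewhere. So $T^\pm$ are Latin, and they are balanced by (\ref{4.1}). The families $T^\pm\boxtimes I_L$ are available by the induction assumption. Next,
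$$
1_{\Omega^j}(x)=n^{-j}\sum_\chi\chi(x_1)\cdots\chi(x_d),
$$
where $\chi$ runs over the $n^j$ characters of $G^j$, all of which are real. Hence $U\preceq I_{N_0/L}$. By Corollary \ref{C4.1} the families ${\mathcal M}^i_{T^\pm}U$ are available. A point of $\Omega^j$ is determined by any $d-1$ of its coordinates, and therefore
$$
{\mathcal M}^i_{T^+}U-{\mathcal M}^i_{T^-}U=T_3\boxtimes\Gamma_i\boxtimes I_{L^{d-i}}.
$$
The other two members of the triple are treated symmetrically. The case $i=d$ is the statement of the lemma.
\end{proof}

\begin{Lemma}\label{L5.3} For each $j=0,\dots,k$ there is a triple of level $j$ such that all $T_a\boxtimes I_K$ are available.
\end{Lemma}
\begin{proof} For $j=0$ take $T_a=1$ and use Lemma \ref{L5.1}. Given such a triple of level $j<k$, define
$$
T_a':=\sum_{y\in\Omega^1}(D^1_{y,a}\otimes\dots\otimes D^d_{y,a})\big(T_a\boxtimes(e_{y_1}\otimes\dots\otimes e_{y_d})\big).
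$$
Here $D^i_{y,1}$, $D^i_{y,2}$ are independent random diagonal sign matrices on $\R^{G^{j+1}}$, and $D^i_{y,3}:=D^i_{y,1}D^i_{y,2}$. The arrays $T_a'$ are Latin with support $\Omega^{j+1}$, and the product of their signs is $1$.

For each $a$ the assumptions of Lemma \ref{L4.1} hold with $B=\|T_a\|_\Pi$, because for unit vectors $u_l$
$$
\sum_{y\in\Omega^1}\prod_{l\ne i}\|u_l(\cdot,y_l)\|^2=1.
$$
So the signs can be chosen in such a way that all three families $T'_a$ are balanced. Finally, $T'_a\preceq T_a\boxtimes I_{n^{d-1}}$. By (\ref{5.1}) we get $T'_a\boxtimes I_K\preceq T_a\boxtimes I_{8^h}$, and Lemma \ref{L5.2} completes the induction.
\end{proof}

\begin{Theorem}\label{T5.1} For every $k$ there is $C=C(d,k)$ such that for all large $n=2^\ell$ there exists a sum $f$ of at most $C$ simple tensors, $\|f\|\le n^C$, with the property: every run satisfies $\|f_M\|\ge1/2$ for $M\le n^{k(d-1)}$.
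\end{Theorem}
\begin{proof} Apply Lemma \ref{L4.2} to a member of the triple of level $k$ from Lemma \ref{L5.3}. Since $L\le K$, we obtain an available family $S$ of $H$-ladders, $H=n^C$, with $R=n^{k(d-1)}$ terms. Take $Z\in\Pi^d$ whose factors are orthogonal to the corresponding factors of all terms of $S$. Then $Z$ is simple and $P^1_SZ=0$.

By Proposition \ref{P3.1} there is $f$ of the required form such that every run is, at some time $m$, $H^{-11}$-close to $Z+H^7S$ on a box containing $Z$ and the terms of $S$. Lemma \ref{L2.2} gives $\|f_{m+R}-Z\|\le H^{-1}$. The norms of the residuals do not increase, and the theorem follows.
\end{proof}

{\bf Proof of Theorem \ref{T1.1}.} A simple tensor is a sum of at most $n^{k+(d-1)b}$ products. Hence for large $n$ the tensor from Theorem \ref{T5.1} is a sum of $n^{k+db}$ products. Choose $k$ such that $(d-1)k/(k+db)>d-1-\ep$, and let $n$ be the largest power of two with $n^{k+db}\le N$. Then $n^{k(d-1)}\ge N^{d-1-\ep}$ for large $N$, and Theorem \ref{T5.1} gives the result. \qed

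\medskip
{\bf Proof of Theorem \ref{T1.2}.} Take $k\ge db/\ep$, and let $f$ be given by Theorem \ref{T5.1}. Consider the boxes of its simple summands. For each $i$ their $i$th factors span a space of dimension at most $Cn^{k+b}$. Those of the $i$th factors that have dimension at most $n^b$ span a subspace of dimension at most $Cn^b$. Identify the $i$th copy of $\ell_2$ with $L_2({\mathbb T})$ so that these two spaces consist of trigonometric polynomials of degree at most $Cn^{k+b}$ and $Cn^b$ respectively.

Denote $Q:=n^{2k+db}$. Then $f$ has $O(Q)$ frequencies $\omega$, and each of them satisfies $\prod_i\max(1,|\omega_i|)\ll Q$. Therefore $f=F_r\ast\phi$ with
$$
\|\phi\|_\infty\le\sum_\omega|\hat\phi(\omega)|\ll Q^{r+1/2}\|f\|\ll n^{(2+\ep)kr+C},
$$
where $C$ does not depend on $r$. Given $M$, take the least admissible $n$ with $n^{k(d-1)}\ge M$. Then $n^k\ll M^{1/(d-1)}$, and $f/\|\phi\|_\infty$ is the required function. \qed

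\begin{Remark}\label{R5.1} For the PGA and the OGA one function $f\in W^r_\infty$ satisfies the bound of Theorem \ref{T1.2}, with $C+1$ in place of $C$, for infinitely many $M$.
\end{Remark}

Indeed, take a rapidly growing sequence $M_j\ge2^j$ and the corresponding functions $f^{(j)}\in W^r_\infty$. If $n_j^b$ exceeds all frequencies used before, we can avoid those frequencies without changing the estimates. Then the $f^{(j)}$ lie in boxes that are mutually orthogonal in every factor. For $g\in\Pi^d$, $d\ge3$, the norms of the projections of $g$ onto these boxes have sum less than one, unless $g$ lies in one of them. So a run of the PGA or the OGA on $f:=\sum_{j\ge1}2^{-j}f^{(j)}$ takes each product from a single box, and it splits into runs on the summands. At time $M_j$ the $j$th summand has received at most $M_j$ iterations, which gives the claim.

\section{Upper bounds. Proof of Theorem \ref{T1.3}}

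An element $X$ of a box with factors of dimension at most $N$ is a sum of $N^{d-1}$ mutually orthogonal products. This gives the well-known inequality (see \cite{LNSU})
\begin{equation}\label{6.1}
\|X\|_\Pi^2\ge N^{1-d}\|X\|^2.
\end{equation}
A best product for a nonzero element of a box lies in that box. So a run started in a box stays there, and (\ref{6.1}) implies (\ref{1.2}).

For a finite-dimensional $E\subset L_2({\mathbb T})$ let $R^i_E$ be the orthogonal projector onto $E^\perp$, acting in the variable $x_i$. Denote
$$
\tau_N(f)^2:=\sum_{i=1}^d\min_{\dim E\le N}\|R^i_Ef\|^2.
$$
The $i$th summand is the squared error of best $N$-term bilinear approximation, in which $x_i$ is separated from the other variables. Hence $\tau_N(f)^2\le d\,\Theta_N(f)^2$.

\begin{Lemma}\label{L6.1} For the PGA we have
$$
\|f_{m+j}\|^2\le\tau_N(f)^2+\exp(-j/N^{d-1})\|f_m\|^2.
$$
\end{Lemma}
\begin{proof} The product $\ff_{m+1}$ maximizes $\<f_m,\cdot\>$ on the unit sphere of the subspace $\{\ff_{m+1}[i,u]:u\in L_2({\mathbb T})\}$. Therefore $f_{m+1}=(I-P)f_m$, where $P$ is the orthogonal projector onto this subspace. It acts in the variables other than $x_i$ and so commutes with $R^i_E$. Thus $\|R^i_Ef_m\|$ does not increase with $m$.

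Let $\W$ be the box formed by the minimizing subspaces in the definition of $\tau_N(f)$. Then $\|f_m-P_\W f_m\|\le\tau_N(f)$ for all $m$. By (\ref{6.1}),
$$
\|f_m\|^2-\|f_{m+1}\|^2=\|f_m\|^2_\Pi\ge\|P_\W f_m\|_\Pi^2\ge N^{1-d}\big(\|f_m\|^2-\tau_N(f)^2\big).
$$
Iterating this inequality proves the lemma.
\end{proof}

{\bf Proof of Theorem \ref{T1.3}.} Inequality (\ref{1.3}) follows from Lemma \ref{L6.1} with $m=0$.

Let $f\in W^r_2$ and let $N$ be large. The frequencies with $|\omega_1|\le N$ form $O(N)$ bilinear terms. So do the frequencies with $\prod_{i\ge2}\max(1,|\omega_i|)\le N(\ln N)^{2-d}$. At all other frequencies $|\hat F_r(\omega)|\le N^{-2r}(\ln N)^{r(d-2)}$. The same argument applies to each variable, whence
$$
\tau_N(f)\ll N^{-2r}(\ln N)^{r(d-2)},\qquad N\ge2.
$$
Take an integer $a$ with $e^{-a}\le2^{-4r-1}$ and put $m_\nu:=a\sum_{j=1}^\nu2^{j(d-1)}$. Lemma \ref{L6.1} gives
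$$
\|f_{m_\nu}\|^2\le\tau_{2^\nu}(f)^2+2^{-4r-1}\|f_{m_{\nu-1}}\|^2.
$$
Therefore $\|f_{m_\nu}\|\ll2^{-2r\nu}\nu^{r(d-2)}$. Since $m_\nu\asymp2^{\nu(d-1)}$, this completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{BT} D. Bazarkhanov and V. Temlyakov, Nonlinear tensor product approximation of functions, J. Complexity {\bf 31} (2015), 867--884; arXiv:1409.1403.
\bibitem{BL} Y. Bilu and N. Linial, Lifts, discrepancy and nearly optimal spectral gap, Combinatorica {\bf 26} (2006), 495--519.
\bibitem{DT} R. DeVore and V. Temlyakov, Some remarks on greedy algorithms, Adv. Comput. Math. {\bf 5} (1996), 173--187.
\bibitem{EU} H. Eisenmann and A. Uschmajew, Maximum relative distance between real rank-two and rank-one tensors, arXiv:2111.12611.
\bibitem{KS} J. Klusowski and J. Siegel, Sharp convergence rates for matching pursuit, arXiv:2307.07679.
\bibitem{LLM} C. Le Bris, T. Leli\`evre and Y. Maday, Results and questions on a nonlinear approximation approach for solving high-dimensional partial differential equations, Constr. Approx. {\bf 30} (2009), 621--651.
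\bibitem{LNSU} Z. Li, Y. Nakatsukasa, T. Soma and A. Uschmajew, On orthogonal tensors and best rank-one approximation ratio, arXiv:1707.02569.
\bibitem{LT} E. Livshitz and V. Temlyakov, Two lower estimates in greedy approximation, Constr. Approx. {\bf 19} (2003), 509--523.
\bibitem{M} Yu. Malykhin, Matrix and tensor rigidity and $L_p$-approximation, arXiv:2010.14801.
\bibitem{RHST} \'A. Ribot, E. Horobet, A. Seigal and E. T. Turatti, Decomposing tensors via rank-one approximations, arXiv:2411.15935.
\bibitem{S} E. Schmidt, Zur Theorie der linearen und nichtlinearen Integralgleichungen. I, Math. Ann. {\bf 63} (1907), 433--476.
\bibitem{SC} A. Stegeman and P. Comon, Subtracting a best rank-1 approximation may increase tensor rank, Linear Algebra Appl. {\bf 433} (2010), 1276--1300.
\bibitem{St} V. Strassen, Gaussian elimination is not optimal, Numer. Math. {\bf 13} (1969), 354--356.
\bibitem{T} V. Temlyakov, Estimates of best bilinear approximations of periodic functions, Trudy Mat. Inst. Steklov {\bf 181} (1988), 250--267.
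\bibitem{Tbook} V. Temlyakov, Greedy Approximation, Cambridge University Press, 2011.
\bibitem{VNVM} N. Vannieuwenhoven, J. Nicaise, R. Vandebril and K. Meerbergen, On generic nonexistence of the Schmidt--Eckart--Young decomposition for complex tensors, SIAM J. Matrix Anal. Appl. {\bf 35} (2014), 886--903.
\end{thebibliography}

\end{document}
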